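# Convergence to Equilibrium Without a Common Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Leike, Taylor, and Fallenstein showed that learning agents converge to $\varepsilon$-Nash equilibria in unknown computable multi-agent environments, provided that they all consult the same reflective oracle. We remove this proviso for discount functions with a bounded effective horizon. For every computable nondecreasing unbounded function $g$, however slow, we construct one program with the following property. If each agent runs it with an arbitrary reflective oracle of its own, then with probability tending to one all but $g(T)$ of the first $T$ time steps are $\varepsilon$-Nash equilibria. The oracles can be replaced by unequal private time budgets that suffice to simulate the environment. With an extra factor of $\log T$, the result covers all finite-state partially observable games, even those with incomputable parameters. The bound cannot be improved to a constant: programs that converge almost surely under a common oracle can be made to fail on a constant fraction of all time steps by giving them different oracles.

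## 1 Introduction

Several reinforcement learning agents act in an environment that none of them knows, and each sees only its own actions and percepts. To play well, an agent has to learn both the environment and the behavior of the other agents. A Bayesian agent learns to predict them if its prior contains a *grain of truth*, and in known repeated games this leads to equilibrium [KL93].

Leike, Taylor, and Fallenstein [LTF16] obtain a grain of truth from a *reflective oracle* [FTC15]. Their main result is that Thompson sampling agents [LLOH16] that share such an oracle converge to $\varepsilon$-Nash equilibria in probability, in every computable multi-agent environment [LTF16, Thm. 28 and Cor. 29]. Sharing is a strong requirement. There are uncountably many reflective oracles, none is computable, and each already selects an equilibrium in every finite game with rational payoffs [FTC15, Sec. 4].

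To see the difficulty, suppose that two agents are paid for choosing the same bit and a third is paid for guessing that bit. The first two can coordinate on any sequence that both of their oracles compute. They then receive the maximal reward and have no reason to change. If the third agent's oracle cannot predict the sequence, that agent never learns to best respond, and the other two never find out.

Later work keeps the common oracle or assumes a grain of truth. Wyeth et al. [WHLT25] give complete proofs and extensions of [LTF16] for one fixed oracle. Cohen, Catt, and Hutter [CCH19] achieve almost sure optimality under a bounded horizon when the environment lies in the agent's class. Kim and Lee [KL26] obtain almost sure convergence for a fixed $\varepsilon$ under a grain of truth assumption. Rules that need no such assumption are known for repeated games [FY03, FY06, GL07, Nog15]. Our environments need not repeat or be ergodic, and the agents need not observe each other.

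In this paper we give a program that each agent may run with any reflective oracle. It is told neither the number of agents nor which of them it controls. We show that a grain of truth emerges during play, even if no agent can compute any other agent's policy (Section 3). Our main result (Section 4) bounds the number $N_\varepsilon(T)$ of time steps up to $T$ that are not $\varepsilon$-Nash equilibria. For any prescribed computable nondecreasing $g\to\infty$, and in every computable environment,
$$N_\varepsilon(T)/g(T)\to0\quad\text{in probability.}$$
For comparison, the theorem of [LTF16] yields $N_\varepsilon(T)=o(T)$ with a common oracle, and with different oracles its policies can fail on $\Omega(T)$ steps (Example 16).

We also prove that $N_\varepsilon(T)$ cannot be kept bounded (Section 5). Two qualifications apply. We assume a bounded effective horizon, which includes geometric discounting. Also, the probability of an $\varepsilon$-Nash equilibrium at time $t$ tends to one only outside an exceptional set of times, although this set can be made as sparse as we like.

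The central idea is to order hypotheses by *running time*. All oracles agree on computations that halt. They therefore agree on the true environment and on every hypothesis that finishes before it. Our agents favor fast hypotheses so strongly that eventually they use nothing slower than the truth, and from then on the disagreements between their oracles have no effect. A preference for fast programs goes back to the speed prior [Sch02], and following the first program to halt is a standard device in inductive inference [CS83]. Here we use them for coordination.

## 2 Hypotheses Ordered by Speed

### 2.1 Preliminaries

We use the model of [LTF16]. The action set $\mathcal A$ and the percept set $\mathcal E$ are finite, and each percept carries a computable reward in $[0,1]$. A *history* $h_{<t}\in(\mathcal A\times\mathcal E)^{t-1}$ records one agent's interaction before time $t$. A *policy* gives probabilities $\pi(a\mid h)$, and an *environment* gives probabilities $\nu(e\mid ha)$. We write $\pi(h)$ and $\nu(h)$ for the products of these probabilities along $h$. For every prefix-free set $\mathcal P$ of histories,
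$$\sum_{h\in\mathcal P}\pi(h)\nu(h)\le1.\tag{1}$$
Drawing a private seed $\omega$ and then following a policy $\pi_\omega$ is equivalent to following the policy defined by $\pi(h)=\mathbb E[\pi_\omega(h)]$.

A *multi-agent environment* $\sigma$ maps a joint history $x$ of $n$ agents and a joint action to a distribution on $\mathcal E^n$. Agent $i$ sees only its own part $x^i$. Given policies $\pi_1,\dots,\pi_n$, its *subjective environment* is
$$\mu_i(h):=\sum_{x:\,x^i=h}\sigma(x)\prod_{j\ne i}\pi_j(x^j).\tag{2}$$

Let $\gamma_t\ge0$ be a summable discount function and let $\Gamma_t:=\sum_{s\ge t}\gamma_s$. The *value* is $V^\pi_\nu(h_{<t}):=\Gamma_t^{-1}\mathbb E^\pi_\nu[\sum_{s\ge t}\gamma_sr_s\mid h_{<t}]$. We write $V^\pi_\nu(h_{<t}a)$ for the value when the next action is $a$, and $V^*_\nu:=\sup_\pi V^\pi_\nu$. Define
$$G^i_t:=V^*_{\mu_i}(x^i_{<t})-V^{\pi_i}_{\mu_i}(x^i_{<t}),\qquad N_\varepsilon(T):=\#\{t\le T:\max_iG^i_t\ge\varepsilon\}.$$
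Time step $t$ is an *$\varepsilon$-Nash equilibrium* iff $\max_iG^i_t<\varepsilon$.

**Assumption 1.** The functions $\gamma$ and $\Gamma$ are computable and $\Gamma_t>0$ for all $t$. For every $\delta>0$ there is an $H$ such that $\Gamma_{t+H}\le\delta\Gamma_t$ for all $t$.

Taking $\delta=1/2$ shows that $L:=\sup_t\sum_{s\ge t}\Gamma_s/\Gamma_t$ is finite.

An *oracle* $O$ receives queries $(U,y,p)$ consisting of a probabilistic oracle machine, an input, and a rational. It answers $1$ with probability $O(U,y,p)$ and $0$ otherwise, independently on each call. Let $\lambda^O_U(b\mid y)$ be the probability that $U^O$ outputs $b$ on input $y$. The oracle is *reflective* iff
$$\lambda^O_U(1\mid y)>p\ \Rightarrow\ O(U,y,p)=1,\qquad\lambda^O_U(0\mid y)>1-p\ \Rightarrow\ O(U,y,p)=0.$$
Reflective oracles exist [FTC15, App. B].

### 2.2 Redundancy

Throughout, $f:\mathbb N\to\mathbb N$ and $g:\mathbb N\to\mathbb N_{>0}$ are computable and nondecreasing, and $g$ is unbounded. Readers interested only in computable environments may take $f=0$.

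**Definition 2 (Redundancy).** A multi-agent environment $\sigma$ has *redundancy $f$* iff there are a computable multi-agent environment $\sigma'$ and a constant $C$ such that $\sigma(x_{<t})\le C2^{f(t)}\sigma'(x_{<t})$ for all joint histories.

Call $\sigma$ *finite-state* iff it is generated by a finite set of hidden states, an initial distribution, and a kernel that maps a state and a joint action to a distribution on the next state and joint percept. The parameters may be arbitrary reals. The following is a standard two-part coding bound.

**Lemma 3 (Finite-State Environments).** There is an $n$-agent environment $\sigma'$, computable uniformly in $n$, such that every finite-state $n$-agent environment $\sigma$ satisfies $\sigma(x_{<t})\le Ct^D\sigma'(x_{<t})$ for some constants $C$ and $D$.

*Proof.* For $d,j\ge1$ put $c:=d|\mathcal E|^n$. Let $\mathcal S_{d,j}$ be the finite set of $d$-state parameter vectors whose entries are positive multiples of $1/(c(2^j+1))$. Let $\sigma'$ be the mixture that spreads weight $2^{-d-j}$ uniformly over $\mathcal S_{d,j}$. It is positive and computable.

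Round a distribution $p$ on at most $c$ points by taking the numerators $\lfloor c2^jp\rfloor+1$ and adding any remainder to the first point. The result is at least $p/(1+2^{-j})$. Now $\sigma(x_{<t})$ is a sum of products of $t$ parameters. So if $t\le2^j\le2t$, some member of $\mathcal S_{d,j}$ gives $x_{<t}$ at least a third of this value. Finally, $|\mathcal S_{d,j}|$ is polynomial in $2^j$ for fixed $d$. ∎

### 2.3 Catalogs

A *table* for $n$ agents and time $t$ assigns a distribution on $\mathcal E^n$ to each pair of a joint history $x_{<t}$ and a joint action. Its probabilities must be positive multiples of $1/(2|\mathcal E|^n(2^t+1))$. For given $n$ and $t$ there are finitely many tables.

Given a computable probability $p$, we can compute an integer in $(2|\mathcal E|^n2^tp,\ 2|\mathcal E|^n2^tp+2]$. Using these integers as numerators, we round a computable environment to tables and lose a factor of at most $1+2^{-t}$ at time $t$. The product of these factors is less than $3$. Hence for every $\sigma$ of redundancy $f$ there is a program $\varphi^*$ that outputs a table for each $t$, such that the resulting environment $\sigma^*$ satisfies
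$$\sigma(x_{<t})\le C2^{f(t)}\sigma^*(x_{<t})\tag{3}$$
for some constant $C$.

Enumerate all pairs of a number of agents and a deterministic oracle-free program, starting with pair $0$. *Hypothesis* $k\ge1$ carries pair $j$, where $2^j$ is the largest power of two dividing $k$. We denote this pair by $(n_k,\varphi_k)$. Each pair thus recurs along an arithmetic progression.

Let $T_1:=1$, and let $T_m$ be the least integer above $T_{m-1}$ with
$$g(T_m)\ge2^mT_{m-1}.\tag{4}$$
*Epoch $m$* consists of the times $T_m\le t<T_{m+1}$. Let $\tau(k,m)$ be the total running time of $\varphi_k$ on the inputs $1\le t<T_{m+1}$. We set $\tau(k,m):=\infty$ if one of these runs fails to produce a table for $n_k$ agents and time $t$. The pair $(k,m)$ is *live* iff $k\le m$ and $\tau(k,m)<\infty$. If $(k,m)$ is live, then so is $(k,m')$ for $k\le m'\le m$.

**Definition 4 (Catalog).** A *catalog* consists of a sequence of tables $\sigma_k$ for each hypothesis $k$ and a linear order $\prec_m$ on $\{1,\dots,m\}$ for each epoch $m$. It is *sound* iff

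1. for each live $(k,m)$, the tables of $\sigma_k$ before time $T_{m+1}$ are the outputs of $\varphi_k$, and
2. the order $\prec_m$ begins with the $k$ for which $(k,m)$ is live, sorted lexicographically by $(\tau(k,m),k)$.

We write $\operatorname{rk}_m(k)$ for the position of $k$ in $\prec_m$. A sound catalog does not reveal where the live hypotheses end.

**Lemma 5 (Oracles Yield Sound Catalogs).** There is a procedure that samples a sound catalog from any reflective oracle, using finitely many oracle calls per table and per order.

*Proof.* Consider a deterministic oracle-free computation whose output, if any, lies in a known finite set. For each output bit, query the oracle with threshold $1/2$ about the machine that runs the computation and returns that bit. If the computation halts, every answer is correct.

Apply this to $\varphi_k(t)$, and replace an invalid answer by a fixed table. Apply it also, for $r=1,\dots,m$, to the computation that finds the $r$-th live hypothesis of epoch $m$ by running the first $m$ programs in parallel. Replace an invalid or repeated answer by the least unused index. ∎

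## 3 A Grain of Truth Without a Common Oracle

### 3.1 Choosing Among Hypotheses

Fix a catalog. For each hypothesis $k$ and each *role* $i\le n_k$ we will construct a positive environment $\nu^i_k$, called a *model*, and a policy $\rho^i_k$ for the times $t\ge T_k$, called a *plan*. We first describe how they are used.

An agent draws independent private values $\theta(k)$ for $k\ge1$. With probability $p_k:=1/\lceil\log_2(k+1)\rceil$ it *admits* $k$, and then $\theta(k)$ is uniform on $\{1,\dots,n_k\}$. Otherwise $\theta(k)=0$. Hypothesis $1$ is always admitted. At time $t$ in epoch $m$ the agent's *margin* is
$$M_t:=K_\ell\,2^{f(t)},\qquad\text{where }K_k:=4^k|\mathcal A|^{kT_k}$$
and $\ell$ is the largest admitted hypothesis with $\ell\le m$.

Let $\mathcal C$ be a nonempty set of admitted hypotheses $k\le m$, called *candidates*. After the history $h=h_{<t}$ the agent computes the scores and weights
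$$\mathrm{sc}_k:=\nu_k^{\theta(k)}(h)\,M_t^{-\operatorname{rk}_m(k)},\qquad w_k\propto\max\Big\{0,\ 2\,\mathrm{sc}_k-\max_{l\in\mathcal C}\mathrm{sc}_l\Big\},\tag{5}$$
with $\sum_{k\in\mathcal C}w_k=1$. It then acts according to $\sum_{k\in\mathcal C}w_k\,\rho_k^{\theta(k)}(\cdot\mid h)$.

We need two properties of this rule. The weights are continuous in the scores, and a candidate with less than half the maximal score has no effect on any weight.

### 3.2 Models and Plans

Hypothesis $k$ supposes that every agent has admitted it in the right role and ignores all slower hypotheses. Formally, for $\theta(k)\ne0$ the *reference policy* $\pi_{k,\theta}$ acts uniformly at random before time $T_k$. In each epoch $m\ge k$ it applies (5) to the admitted hypotheses $l\preceq_mk$. We set
$$\bar\pi^j_k(h):=\mathbb E[\pi_{k,\theta}(h)\mid\theta(k)=j],\qquad\nu^i_k(h):=\sum_{x:\,x^i=h}\sigma_k(x)\prod_{j\ne i}\bar\pi^j_k(x^j).\tag{6}$$

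For $h=h_{<t}$ with $t$ in epoch $m\ge k$, let $Q^i_k(ha)$ be the optimal value of action $a$ in $\nu^i_k$ when all rewards from time $T_{m+1}$ on are set to zero. Put $\eta_m:=1/(2m|\mathcal A|)$. We require
$$\rho^i_k(a\mid h)\ge\eta_m\ \text{ for all }a,\qquad\sum_a\rho^i_k(a\mid h)\,Q^i_k(ha)>\max_aQ^i_k(ha)-\frac1m.\tag{7}$$
These conditions are circular, since the models depend on the plans. The next lemma resolves the circle in the same way for all sound catalogs.

**Lemma 6 (Models and Plans Exist).** There is a deterministic procedure that computes from any catalog rational plans and models satisfying (6) and (7). If $(k,m)$ is live, then the plans, models, and reference policies of $k$ through epoch $m$ are the same for all sound catalogs, and they are computable from $(k,m)$ without an oracle.

*Proof.* We treat the epochs in order, and within epoch $m$ we treat the hypotheses in the order $\prec_m$. At stage $(k,m)$ the unknowns are the finitely many distributions $\rho^i_k(\cdot\mid h_{<t})$ with $i\le n_k$ and $t$ in epoch $m$. Let $\rho$ denote their tuple. Each of them ranges over the distributions that give every action probability at least $\eta_m$.

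Given $\rho$, equations (5) and (6) determine the models of $k$ through epoch $m$ by induction on $t$. Indeed, the reference policies at time $t$ use the models only on histories of length $t-1$. The expectation in (6) is a finite sum, since only $\theta(1),\dots,\theta(m)$ matter. The models are positive because the tables are. Hence the models and the values $Q^i_k$ are continuous in $\rho$.

Map $\rho$ to the set of tuples $\rho'$ whose components maximize $\sum_a\rho'^{\,i}(a\mid h)Q^i_k(ha)$ subject to the lower bound $\eta_m$. This correspondence has nonempty convex values and a closed graph, so by Kakutani's theorem it has a fixed point. At the fixed point, the loss against $\max_aQ^i_k(ha)$ is at most $|\mathcal A|\eta_m=1/(2m)$. By continuity some rational $\rho$ satisfies (7). For rational $\rho$ the models are rational and (7) is semidecidable. A fixed dovetailed search therefore finds a solution.

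Stage $(k,m)$ reads only the following data:

- the tables of $\sigma_k$ before time $T_{m+1}$;
- the initial segment of $\prec_m$ that ends at $k$;
- the inputs and results of the stages $(l,m)$ with $l\prec_mk$ and $(k,m')$ with $k\le m'<m$.

If the catalog is sound and $(k,m)$ is live, all these pairs are live, and the tables and the initial segment can be found by running the programs. The second claim follows by induction. ∎

### 3.3 Speed-Ordered Agents

**Definition 7 (Speed-Ordered Agent).** A *speed-ordered agent* draws $\theta$ and acts by rule (5), using one of two resources.

- With a *reflective oracle*, it samples a catalog by Lemma 5, independently of $\theta$. Its candidates in epoch $m$ are all admitted $k\le m$.
- With a *budget* $b:\mathbb N\to\mathbb N$, its candidates are the admitted $k\le m$ with $\tau(k,m)\le b(m)$. If there are none, it acts uniformly at random.

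A budget limits only the time spent on the programs $\varphi_k$. By Lemma 6 the remaining computation terminates and needs no catalog. For the analysis we give such an agent an arbitrary sound catalog.

Given $\sigma$, fix $\varphi^*$ as in (3), and let $\tau^*(m)$ be its running time on the inputs $t<T_{m+1}$. This is a computable function. A budget is *sufficient* iff $b(m)\ge\tau^*(m)$ for all but finitely many $m$. Every reflective oracle counts as sufficient.

The *seed* $\omega_i$ of agent $i$ consists of its values $\theta_i$ and its catalog. Seeds of different agents are independent. Let $\pi_{\omega_i}$ be the policy of agent $i$ given its seed, and let $\pi_i(h):=\mathbb E[\pi_{\omega_i}(h)]$. Through epoch $m$, every action has probability at least $\eta_m$ under $\pi_{\omega_i}$.

The policy $\pi_i$ is sampled by a single machine that has no memory besides the history. On input $h$, it draws the finite part of a seed that is needed so far and accepts it with probability $\pi_{\omega_i}(h)>0$. It repeats this until a seed is accepted, and then acts with that seed. Thus an agent with oracle $O_i$ is reflective-oracle-computable in the sense of [LTF16].

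### 3.4 Emergence of a Grain of Truth

Let $P$ be the joint distribution of the seeds and the play.

**Theorem 8 (Grain of Truth).** Let $n$ speed-ordered agents with sufficient resources act in an environment $\sigma$ of redundancy $f$. There are a set $\mathcal H$ of hypotheses, constants $C_k$, and events $S_k$ with $P(\bigcup_{k\in\mathcal H}S_k)=1$, such that for all $k\in\mathcal H$ and all agents $i$:

(a) the model $\nu^i_k$ is computable and does not depend on the catalog;

(b) on $S_k$ we have $\theta_i(k)=i$, and from time $T_k$ on agent $i$ has $k$ as a candidate and acts according to $\pi_{k,\theta_i}$;

(c) for all $t\ge T_k$ and all $h$,
$$P(x^i_{<t}=h,\ S_k)\le C_k2^{f(t)}\pi_i(h)\nu^i_k(h).$$

For $f=0$, the distribution of each agent's history is therefore absolutely continuous with respect to the one predicted by any mixture that gives positive weight to all computable environments. This is the form of the grain of truth condition used in [KL93].

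*Proof.* Let $\mathcal H$ consist of the $k\ge n$ that carry $(n,\varphi^*)$ and are so large that every budget in use satisfies $b(m)\ge\tau^*(m)$ for all $m\ge k$. This is a tail of an arithmetic progression. Claim (a) follows from Lemma 6.

Fix $k\in\mathcal H$, and let $A_k$ be the event that $\theta_i(k)=i$ for all $i$. We say that an *alarm* occurs at time $t\ge T_k$ iff for some agent $i$ and some hypothesis $l$ admitted by $i$,
$$\nu_l^{\theta_i(l)}(x^i_{<t})\ \ge\ \tfrac12K_{\max\{k,l\}}\,2^{f(t)}\,\nu^i_k(x^i_{<t}).\tag{8}$$
Here the model on the left comes from the catalog of agent $i$. Let $S_{k,t}$ be the event that $A_k$ holds and no alarm occurs at the times $T_k,\dots,t-1$. Put $S_k:=\bigcap_tS_{k,t}$.

Suppose that $A_k$ holds and there is no alarm at a time $t$ in epoch $m\ge k$. Then all admitted $l\preceq_mk$ are candidates. For a candidate $l\succ_mk$, the agent's margin is at least $K_{\max\{k,l\}}2^{f(t)}$, so the failure of (8) gives $\mathrm{sc}_l<\mathrm{sc}_k/2$. Such candidates have no effect. The agent therefore acts according to $\pi_{k,\theta_i}$, which by Lemma 6 does not depend on its catalog. This proves (b).

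It also shows that on $S_{k,t}$ every agent $j$ satisfies
$$\pi_{\omega_j}(x^j_{<t})\le|\mathcal A|^{T_k}\,\pi_{k,\theta_j}(x^j_{<t}).$$
Given all seeds, the probability of $x_{<t}$ is $\sigma(x_{<t})\prod_j\pi_{\omega_j}(x^j_{<t})$. Apply (3) to the first factor and the last inequality to each $j\ne i$. Then average over the seeds of these agents, using $\mathbb E[\mathbf 1\{\theta_j(k)=j\}\,\pi_{k,\theta_j}(x^j)]\le\bar\pi^j_k(x^j)$, and sum over all $x$ with $x^i=h$. With $C_k:=C|\mathcal A|^{kT_k}$ we get
$$P(x^i_{<t}=h,\ S_{k,t}\mid\omega_i)\le C_k2^{f(t)}\,\pi_{\omega_i}(h)\,\nu^i_k(h).\tag{9}$$
Averaging over $\omega_i$ proves (c).

It remains to show that some $S_k$ occurs. Fix $i$, $\omega_i$, and an admitted $l$. The minimal histories of length at least $T_k-1$ that satisfy (8) form a prefix-free set. If the first alarm occurs at time $t$ and is caused by $(i,l)$, then $S_{k,t}$ holds and $x^i_{<t}$ lies in this set. For $h$ in the set, the right side of (9) is at most
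$$\frac{2C_k}{K_{\max\{k,l\}}}\ \pi_{\omega_i}(h)\,\nu_l^{\theta_i(l)}(h).$$
By (1) and a union bound over $i$ and $l$,
$$P(A_k\setminus S_k)\le2nC\sum_{l\ge1}4^{-\max\{k,l\}}\le2nC(k+1)4^{-k}.$$
So almost surely only finitely many of the events $A_k\setminus S_k$ occur. The events $A_k$ are independent, and $\sum_{k\in\mathcal H}P(A_k)=\sum_{k\in\mathcal H}(p_k/n)^n=\infty$. So almost surely infinitely many $A_k$ occur. ∎

## 4 Convergence to Equilibrium

### 4.1 Main Result

**Theorem 9 (Convergence Without a Common Oracle).** Let $\sigma$ be a multi-agent environment of redundancy $f$. Let every agent be speed-ordered, each with an arbitrary reflective oracle or an arbitrary sufficient budget of its own. Then for every $\varepsilon>0$,
$$\frac{N_\varepsilon(T)}{g(T)\,(1+f(T))}\to0\quad\text{in probability as }T\to\infty.$$

The proof is in Section 4.2. Sufficiency refers only to the environment, so an agent need not be able to simulate the other agents. The following corollary recovers the conclusion of [LTF16, Cor. 29] outside a sparse set of times.

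**Corollary 10 (Computable Environments).** There is one oracle machine with the following property. For every computable $n$-agent environment and all reflective oracles $O_1,\dots,O_n$, if agent $i$ runs the machine with $O_i$, then there is a set $Z$ of times such that $|Z\cap[1,T]|\le g(T)$ for all $T$, and for every $\varepsilon>0$,
$$P(\text{time step }t\text{ is an }\varepsilon\text{-Nash equilibrium})\to1\quad\text{as }t\to\infty,\ t\notin Z.$$

*Proof.* Take $f=0$, and let $Z_j:=\{t:P(\max_iG^i_t\ge1/j)>1/j\}$. These sets increase with $j$. By Theorem 9 there are times $t_1<t_2<\cdots$ such that for $T\ge t_j$ the event $E:=\{N_{1/j}(T)\le g(T)/(2j)\}$ has probability at least $1-1/(2j)$. Hence
$$\frac{|Z_j\cap[1,T]|}{2j}\le\mathbb E[N_{1/j}(T)\mathbf 1_E]\le\frac{g(T)}{2j}.$$
Put $Z:=\bigcup_j(Z_j\cap[t_j,\infty))$. For $t_j\le T<t_{j+1}$ we have $Z\cap[1,T]\subseteq Z_j$, which gives the size bound. Every $t\ge t_j$ outside $Z$ is outside $Z_j$, which gives the convergence. ∎

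**Corollary 11 (Finite-State Environments).** There is one computable policy such that, if all agents use it, $N_\varepsilon(T)/(g(T)\log T)\to0$ in probability for every $\varepsilon>0$ and every finite-state environment, with any number of agents and arbitrary real parameters.

*Proof.* Apply Theorem 9 with $g':=\lfloor\sqrt g\rfloor$ in place of $g$ and with $f(t):=g'(t)\lceil\log_2(t+1)\rceil$. By Lemma 3 every finite-state environment has redundancy $f$, and $\varphi^*$ can be computed from $n$ alone. Let $b(m)$ be the maximum of the corresponding running times $\tau^*(m)$ over $n\le m$. This budget is computable and always sufficient. ∎

### 4.2 Proof of Theorem 9

The proof has three steps. Every hypothesis in use explains the past almost as well as the truth. Such hypotheses make few prediction errors. Finally, accurate predictions together with exploration give approximate best responses.

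Fix an agent $i$. We abbreviate $\mu:=\mu_i$, $h_{<t}:=x^i_{<t}$, and $\nu_l:=\nu_l^{\theta_i(l)}$. Given $\omega_i$, the history is generated by the policy $\pi_{\omega_i}$ in the environment $\mu$.

**Lemma 12 (Hypotheses in Use Are Plausible).** Almost surely the following holds for all sufficiently large $m$ and all $t$ in epoch $m$. The agent has a candidate, and every candidate $l$ with $w_l>0$ satisfies $\nu_l(h_{<t})\ge M_t^{-m}\mu(h_{<t})$.

*Proof.* Let $k\in\mathcal H$ and $c>0$. Sum Theorem 8(c) over the minimal histories $h_{<t}$ with $t\ge T_k$ and $2^{f(t)}\nu^i_k(h_{<t})\le c\mu(h_{<t})$. By (1), the probability that $S_k$ holds and such a history occurs is at most $C_kc$. Hence almost surely on $S_k$ there is a $c>0$ with $\nu^i_k(h_{<t})\ge c2^{-f(t)}\mu(h_{<t})$ for all $t\ge T_k$.

On $S_k$ the hypothesis $k$ is a candidate from time $T_k$ on, so $w_l>0$ implies $\mathrm{sc}_l>\mathrm{sc}_k/2$. Therefore
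$$\nu_l(h_{<t})\ge\tfrac12M_t^{-(m-1)}\,c\,2^{-f(t)}\mu(h_{<t}).$$
Almost surely the agent admits infinitely many hypotheses, so eventually $M_t\ge(2/c)2^{f(t)}$. ∎

The next lemma is a variant of the standard Hellinger bound for sequence prediction; see for example [HM07].

**Lemma 13 (Few Prediction Errors).** Let any policy act in $\mu$, and let $\nu$ be a positive environment. Put
$$z_u:=1-\sum_e\sqrt{\mu(e\mid h_{<u}a_u)\,\nu(e\mid h_{<u}a_u)}\in[0,1].$$
Then for all $T,H\ge1$ and $\Lambda\ge0$,
$$\mathbb E\sum_{s\le T}\mathbf 1\{\nu(h_{<s})\ge e^{-\Lambda}\mu(h_{<s})\}\sum_{u=s}^{s+H-1}z_u\ \le\ H\,(\Lambda/2+1+H).$$

*Proof.* Since $(1-z)e^z\le1$, the process $W_s:=\sqrt{\nu(h_{<s})/\mu(h_{<s})}\,\exp(\sum_{u<s}z_u)$ is a nonnegative supermartingale with $W_1=1$. Ville's inequality gives $P(\ln\sup_sW_s>y)\le e^{-y}$, and so $\mathbb E\ln\sup_sW_s\le1$.

Let $s^*$ be the last $s\le T$ at which the indicator equals one. Then $\sum_{u<s^*}z_u\le\Lambda/2+\ln\sup_sW_s$. The double sum contains only terms with $u<s^*+H$, and each of them at most $H$ times. ∎

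*Proof of Theorem 9.* It suffices to count the times with $G^i_t\ge\varepsilon$ for the fixed agent $i$. Put $\delta:=\varepsilon/(14L)$ and take $H$ from Assumption 1. Let $T$ lie in epoch $m$, with $m$ so large that $1/(m-1)\le\delta$. Put
$$\Lambda:=m\ln\big(K_{m-1}2^{f(T)}\big)=O\big(m^2\,T_{m-1}(1+f(T))\big).$$

Call an admitted $l\le m$ *plausible at time $s$* iff $\nu_l(h_{<s})\ge e^{-\Lambda}\mu(h_{<s})$. Let $B_s$ be the event that at time $s$ the agent has no candidate or gives positive weight to an implausible one. Let $B:=\bigcup_{T_{m-1}\le s\le T}B_s$. Unless the agent admits hypothesis $m$, its margin up to time $T$ is at most $K_{m-1}2^{f(T)}$. Since $p_m\to0$, Lemma 12 gives
$$P(B)\to0\quad\text{as }T\to\infty.\tag{10}$$

*The loss in one step.* Let $D_s:=V^*_\mu(h_{<s})-V^*_\mu(h_{<s}a_s)\in[0,1]$. Let $\mathcal F_s$ be generated by $\omega_i$ and $h_{<s}$, and note that $B_s\in\mathcal F_s$. Suppose that $s$ and $s+H$ both lie in epoch $m-1$ or both lie in epoch $m$.

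For a candidate $l$, let $\Delta_l$ be the largest total variation distance between the predictions of $\mu$ and $\nu_l$ for the $H$ steps after $h_{<s}$. The maximum is over all deterministic policies $\pi'$ for these steps. The optimal $H$-step action values in $\mu$ and $\nu_l$ differ by at most $\Delta_l$, and later rewards add between $0$ and $\delta$. Thus
$$\big|Q_l^{\theta_i(l)}(h_{<s}a)-V^*_\mu(h_{<s}a)\big|\le\delta+\Delta_l\quad\text{for all }a.$$
By (7), the expectation of $D_s$ under the plan of $l$ is at most $3\delta+2\Delta_l$.

Let $z_{l,u}$ be the quantity from Lemma 13 for $\nu=\nu_l$. The total variation distance between the two predictions of the percept at time $u$ is at most
$$\sqrt{2z_{l,u}}\le\frac\delta H+\frac{H}{2\delta}z_{l,u}.$$
Coupling the two environments step by step bounds the $H$-step distance by the sum of these one-step distances, in expectation under $\mu$ and $\pi'$. Every continuation of at most $H$ steps is at most $\eta_m^{-H}$ times as likely under $\pi'$ as under $\pi_{\omega_i}$. Therefore
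$$\Delta_l\le\delta+\frac{H}{2\delta}\,\eta_m^{-H}\sum_{u=s}^{s+H-1}\mathbb E[z_{l,u}\mid\mathcal F_s].$$
Averaging over the weights $w_l$ yields
$$\mathbb E[D_s\mid\mathcal F_s]\le\mathbf 1_{B_s}+5\delta+Y_s,\qquad Y_s:=\frac H\delta\,\eta_m^{-H}\sum_{l\text{ plausible at }s}\ \sum_{u=s}^{s+H-1}\mathbb E[z_{l,u}\mid\mathcal F_s].\tag{11}$$
We use this definition of $Y_s$ for all $s\le T$. Applying Lemma 13 to each admitted $l\le m$, conditionally on $\omega_i$, gives
$$\sum_{s\le T}\mathbb EY_s\le\frac H\delta(2m|\mathcal A|)^H\,mH(\Lambda/2+1+H)=O\big(m^{H+3}T_{m-1}(1+f(T))\big).\tag{12}$$

*Counting.* The Bellman equation gives $G^i_t=\mathbb E[D_t+(\Gamma_{t+1}/\Gamma_t)G^i_{t+1}\mid h_{<t}]$. Iterating it $H$ times,
$$G^i_t\le\delta+\sum_{s=t}^{t+H-1}\frac{\Gamma_s}{\Gamma_t}\,\mathbb E[D_s\mid h_{<t}].$$

Call $t$ *regular* iff the interval $[t,t+2H]$ lies in $[T_{m-1},T]$ and within a single epoch. At most $T_{m-1}+4H$ times $t\le T$ are not regular. By Doob's maximal inequality and (10), the event $\sup_tP(B\mid h_{<t})\le\delta$ has probability at least $1-P(B)/\delta$, which tends to one. On this event, (11) shows that every regular $t$ satisfies
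$$G^i_t\le\delta+6L\delta+R_t\le\varepsilon/2+R_t,\qquad R_t:=\sum_{s=t}^{t+H-1}\mathbb E[Y_s\mid h_{<t}].$$
So on this event the number of $t\le T$ with $G^i_t\ge\varepsilon$ is at most
$$T_{m-1}+4H+\frac2\varepsilon\sum_{t\text{ regular}}R_t.$$
By (12), this quantity has expectation $O(m^{H+3}T_{m-1}(1+f(T)))$. By (4), $g(T)\ge2^mT_{m-1}$. Since $m^{H+3}2^{-m}\to0$, Markov's inequality completes the proof. ∎

## 5 Infinitely Many Exceptions Are Necessary

### 5.1 The Lower Bound

In this section $\mathcal A=\mathcal E=\{0,1\}$, the percept is the reward, and $\gamma_t=\beta^t$ for some $\beta\in(0,1)$. An oracle machine $U$ is *total* iff it almost surely outputs an action on every history and with every reflective oracle. We then write $U^O$ for its policy. The machine of Section 3.3 is total.

**Theorem 14 (Almost Sure Convergence Needs a Common Oracle).** Let $U_1,U_2,U_3$ be total machines. Suppose that for some reflective oracle $O^*$, the policies $U_i^{O^*}$ satisfy $\sup_TN_\varepsilon(T)<\infty$ almost surely, for every $\varepsilon>0$ and every computable three-agent environment. Then there are a computable three-agent environment and reflective oracles $O_1,O_2,O_3$ such that the policies $U_i^{O_i}$ satisfy
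$$P\Big(\liminf_{T\to\infty}N_{1/40}(T)/T\ge1/40\Big)\ge1/2.$$

Since $N_\varepsilon(T)$ is nondecreasing in $T$, it is bounded in probability iff it is almost surely bounded. Hence no total machines keep it bounded in probability for all $\varepsilon$, all computable environments, and all choices of oracles. In this sense the unbounded function $g$ in Theorem 9 is necessary.

We begin with a lemma about guessing. A *guesser* is a policy that, possibly after an initial phase with fixed percepts, is rewarded for matching the successive bits of a sequence $y$.

**Lemma 15 (A Sequence That Is Hard to Guess).** For every guesser there is an $X\in\{0,1\}^\infty$ with the following property. Let $y$ be any random sequence that is independent of the guesser's randomness. Then almost surely, for all large $T$: if $y_{1:T}$ and $X_{1:T}$ differ in at most $T/10$ places, then more than $T/10$ of the first $T$ guesses are wrong.

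*Proof.* At most $2^{0.47T}$ strings of length $T$ have weight at most $T/10$. For $y\in\{0,1\}^T$, let $p(y)$ be the probability of at most $T/10$ errors against $y$. Against a uniformly random $y$ the errors are independent fair bits, so $\sum_yp(y)\le2^{0.47T}$.

For a uniformly random $X$, each $y$ is within distance $T/10$ of $X_{1:T}$ with probability at most $2^{-0.53T}$. The sum of $p(y)$ over these $y$ therefore has expectation at most $2^{-0.06T}$. Choose $X$ such that these sums are summable over $T$, and apply the Borel–Cantelli lemma. ∎

The lemma also shows that the policies of [LTF16] depend on their common oracle.

**Example 16 (Thompson Sampling With Different Oracles).** Agent 1 always receives reward $1$; call this environment $\nu_0$. Agent 2 follows any fixed policy and is rewarded for matching agent 1's action. Take $X$ from Lemma 15.

Let agent 1 use Thompson sampling with a prior that gives $\nu_0$ weight at least $0.99$. The posterior weight of $\nu_0$ never falls below this value. The $\nu_0$-optimal policy of [LTF16, Thm. 22] chooses its action by asking the oracle to compare a probability with $1/2$. This probability is exactly $1/2$, since both actions are optimal, so either answer is allowed. Moreover, for any prescribed answers to a set of queries there is an oracle that gives these answers and is reflective on all other queries [FTC15, Thm. 2.1(ii) and App. B]. Hence there is a reflective oracle $O_1$ with which this policy plays $X$.

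Then $P(a^1_t\ne X_t)\le0.01$ for all $t$. By Markov's inequality and Lemma 15, agent 2 makes at least $(0.09-o(1))T$ errors in expectation, whereas playing $X$ would make at most $0.01T$. Thus $\sum_{t\le T}\mathbb EG^2_t\ge(0.08-o(1))T$, and $\mathbb EN_{0.04}(T)\ge(0.04-o(1))T$. ∎

### 5.2 Proof of Theorem 14

We will make agents 1 and 2 coordinate on a sequence that agent 3 cannot guess.

Let $\mathcal O$ be the set of reflective oracles, viewed as a subset of the cube $[0,1]^{\text{queries}}$. Each $\lambda^O_U(b\mid y)$ is the supremum of a computable sequence of polynomials in finitely many coordinates of $O$, obtained by running $U$ for boundedly many steps. This has three consequences.

1. The complement of $\mathcal O$ is effectively open, so $\mathcal O$ is compact.
2. It is semidecidable whether a given effectively open set contains $\mathcal O$: search for a finite cover of the cube.
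3. If $U$ is total, then $U^O(a\mid h)$ is continuous on $\mathcal O$, since the two action probabilities are lower semicontinuous and sum to one.

Fix a rational $c$ with $0<c\le\min\{(1-\beta)/4,\,1/20\}$. A *scenario* is a pair of a sequence $X\in\{0,1\}^\infty$ and a function $q$ from histories to $[0,c]$. It defines the following environment. At time $t$ a hidden bit is drawn, independently of $a_t$, that differs from $X_t$ with probability $q(h_{<t})$. The reward is $1$ iff $a_t$ equals this bit. A *prefix* of length $s$ specifies $X_{1:s}$ and rational values $q(h_{<t})$ for $t\le s$.

Call $h_{<t}$ *bad* for a policy $\pi$ iff $\pi(1-X_t\mid h_{<t})>c$. In any scenario the optimal value of action $X_t$ is at least $1-c$, and that of the other action is at most $(1-\beta)c+\beta$. These differ by at least $(1-\beta)/2$. So at a bad history the policy is suboptimal by at least $c(1-\beta)/2$.

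For a given machine $U$ and scenario, let $F_{s,u}(O)$ be the probability that $U^O$ meets a bad history at some time in $(s,u]$. For finite $u$ this is a maximum, over prefix-free sets of histories, of the sum of $\mathbf 1\{h\text{ is bad}\}$ times the probability of $h$. It is therefore lower semicontinuous in $(O,q)$. For a prefix of length $u$, the set $\{O:F_{s,u}(O)>1/4\}$ is effectively open, uniformly in the prefix.

The next lemma adapts the locking sequences of Blum and Blum [BB75].

**Lemma 17 (Locking Prefix).** Under the hypothesis of Theorem 14, for each $U\in\{U_1,U_2\}$ there is a prefix, of some length $s$, with the following property. For every scenario that extends it, computable or not, there is an $O\in\mathcal O$ with $F_{s,\infty}(O)\le1/4$.

*Proof.* Suppose not. Then every prefix, of length $s$ say, extends to a scenario in which $F_{s,\infty}>1/4$ on all of $\mathcal O$. The open sets $\{F_{s,u}>1/4\}$ increase with $u$ and cover $\mathcal O$, so one of them covers it. By compactness and lower semicontinuity, this remains true after a small change that makes the finitely many new values of $q$ rational.

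Thus every prefix of length $s$ extends to a prefix of some length $u>s$ with $F_{s,u}>1/4$ on $\mathcal O$. This property is semidecidable, so we can search for the extension. Iterating gives a computable scenario and times $s_1<s_2<\cdots$ with $F_{s_j,s_{j+1}}(O^*)>1/4$ for all $j$. So with probability at least $1/4$, the policy $U^{O^*}$ meets infinitely many bad histories.

Add two agents that have no influence and receive constant percepts. The resulting environment contradicts the hypothesis of Theorem 14. ∎

*Proof of Theorem 14.* Take locking prefixes for $U_1$ and $U_2$. Every longer prefix that extends a locking prefix is again locking, so we may assume that both have length $s$. Define a computable environment as follows.

- Up to time $s$, agents 1 and 2 play their prefixes independently, and agent 3 receives $0$.
- After time $s$, agents 1 and 2 receive $\mathbf 1\{a^1_t=a^2_t\}$, and agent 3 receives $\mathbf 1\{a^3_t=a^1_t\}$.

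Fix any $O_3\in\mathcal O$. Let $(X_t)_{t>s}$ be the sequence that Lemma 15 gives for the guesser $U_3^{O_3}$.

*Choosing $O_1$ and $O_2$.* To *clip* a policy, lower its probability of playing $1-X_t$ to $c$ at every bad history with $t>s$. For $i\in\{1,2\}$, let $F_i(O_1,O_2)$ be the probability that agent $i$ meets a bad history of $U_i^{O_i}$ after time $s$ when both agents use their clipped policies. As above, $F_i$ is lower semicontinuous on $\mathcal O^2$.

Suppose that $O_2$ is drawn from a probability measure $\kappa_2$ on $\mathcal O$ and agent 2 plays the clipped policy. After time $s$, agent 2 deviates from $X_t$ with probability at most $c$, conditionally on any history of agent 1. So the subjective environment of agent 1 is a scenario that extends its locking prefix. Clipping agent 1's own policy changes nothing before its first bad history. Lemma 17 therefore gives an $O_1$ with $\int F_1(O_1,O_2)\,d\kappa_2\le1/4$. The same holds with the agents exchanged.

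Map a pair $(\kappa_1,\kappa_2)$ of probability measures on $\mathcal O$ to the set of pairs $(\kappa_1',\kappa_2')$ with
$$\int F_1\,d(\kappa_1'\times\kappa_2)\le\tfrac14\qquad\text{and}\qquad\int F_2\,d(\kappa_1\times\kappa_2')\le\tfrac14.$$
The domain is convex and compact in the weak topology, and the values are nonempty and convex. The graph is closed because the $F_i$ are bounded and lower semicontinuous. By the Kakutani–Fan theorem [Fan52] there is a fixed point. At the fixed point $F_1+F_2$ has mean at most $1/2$, so some pair $(O_1,O_2)$ satisfies $F_1+F_2\le1/2$.

Use these oracles with the unclipped policies. Clipped and unclipped play agree until the first bad history. Hence the event $E$ that neither agent meets a bad history after time $s$ has probability at least $1/2$.

*The loss of agent 3.* By the strong law for bounded martingale differences, almost surely on $E$ the times with $a^1_t\ne X_t$ have upper density at most $c\le1/20$. Agent 3 has no influence on agent 1. So by Lemma 15 the errors of agent 3 then have lower density at least $1/10$.

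For $t>s$ put $J_t:=\mathbf 1\{a^1_t=X_t\}-\mathbf 1\{a^1_t=a^3_t\}$. Almost surely on $E$, the averages of $J_t$ have lower limit at least $1/20$. Comparing agent 3's policy with the one that always plays $X$ gives
$$G^3_t\ge(1-\beta)\sum_{r\ge0}\beta^r\,\mathbb E[J_{t+r}\mid x^3_{<t}].$$
Agent 3's action and reward determine $J_t$. So for each $r$, the difference $J_{t+r}-\mathbb E[J_{t+r}\mid x^3_{<t}]$ is a sum of $r+1$ bounded martingale differences, and its averages over $t$ tend to zero almost surely. Since the weights $\beta^r$ are summable, the averages of $G^3_t$ have lower limit at least $1/20$ almost surely on $E$. The claim follows from $G^3_t\le1/40+\mathbf 1\{G^3_t\ge1/40\}$. ∎

## 6 Discussion

Agents do not have to agree on an incomputable object in order to learn equilibrium play in unknown general environments. It is enough that they share a finite program and that each has some reflective oracle, or enough time to simulate the environment (Theorem 9). In computable environments the number of exceptional time steps can be made to grow more slowly than any prescribed computable nondecreasing unbounded function, but it cannot be made finite (Theorem 14).

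Theorem 9 does not subsume the theorem of [LTF16] when the oracle is shared. That theorem allows unbounded horizons and environments that query the oracle, and it has no exceptional set of times. We use the bounded horizon to pass from accurate predictions to best responses by uniform exploration. Theorem 14 rules out almost sure convergence with arbitrary oracles, but it leaves open whether the set $Z$ in Corollary 10 can be empty. It also leaves open the case of two agents. Finally, our construction is a possibility result, and we make no claim about its computational efficiency.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28(2):125–155, 1975.

[CCH19] M. K. Cohen, E. Catt, and M. Hutter. A strongly asymptotically optimal agent in general environments. In *IJCAI*, 2019. arXiv:1903.01021.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25(2):193–220, 1983.

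[Fan52] K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38(2):121–126, 1952.

[FTC15] B. Fallenstein, J. Taylor, and P. F. Christiano. Reflective oracles: A foundation for classical game theory. arXiv:1508.04145, 2015.

[FY03] D. P. Foster and H. P. Young. Learning, hypothesis testing, and Nash equilibrium. *Games and Economic Behavior*, 45(1):73–96, 2003.

[FY06] D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[GL07] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60(1):135–154, 2007.

[HM07] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007.

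[KL93] E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica*, 61(5):1019–1045, 1993.

[KL26] Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.

[LLOH16] J. Leike, T. Lattimore, L. Orseau, and M. Hutter. Thompson sampling is asymptotically optimal in general environments. In *UAI*, 2016.

[LTF16] J. Leike, J. Taylor, and B. Fallenstein. A formal solution to the grain of truth problem. In *UAI*, 2016. arXiv:1609.05058.

[Nog15] Y. Noguchi. Bayesian learning, smooth approximate optimal behavior, and convergence to ε-Nash equilibrium. *Econometrica*, 83(1):353–373, 2015.

[Sch02] J. Schmidhuber. The speed prior: A new simplicity measure yielding near-optimal computable predictions. In *COLT*, 2002.

[WHLT25] C. Wyeth, M. Hutter, J. Leike, and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

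## A List of Notation

| Symbol | Meaning |
|---|---|
| $h$, $x$ | history of one agent, joint history |
| $\sigma$, $\mu_i$ | multi-agent environment, subjective environment of agent $i$ |
| $G^i_t$ | suboptimality of agent $i$ at time $t$ |
| $N_\varepsilon(T)$ | number of times up to $T$ that are not $\varepsilon$-Nash equilibria |
| $f$, $g$ | redundancy, prescribed growth bound |
| $T_m$ | first time step of epoch $m$ |
| $\tau(k,m)$ | running time of hypothesis $k$ through epoch $m$ |
| $\sigma_k$, $\prec_m$ | tables and orders of a catalog |
| $\nu^i_k$, $\rho^i_k$ | model and plan of hypothesis $k$ for role $i$ |
| $\theta$, $\omega$ | admitted roles, seed |
| $p_k$, $\eta_m$ | admission probability, lower bound on action probabilities |
| $K_k$, $M_t$ | margin constant, margin at time $t$ |
| $\pi_{k,\theta}$ | reference policy of hypothesis $k$ |
| $O$, $\mathcal O$ | a reflective oracle, the set of all reflective oracles |
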